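# Multiscale regression on unknown manifolds from a few entries per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale estimator of Liao, Maggioni and Vigogna learns a function on an unknown $d$-dimensional manifold in $\mathbb R^D$ from $n$ samples in time $O(Dn\log n)$, essentially the size of the data matrix. We ask how much of this matrix has to be read. When the reach of the manifold is bounded below, we show that the minimax rate $n^{-2s/(2s+d)}$ is attained, for every smoothness $s>0$, by reading $O(n+D\log n)$ entries, and that this order is optimal. The algorithm runs in time $O((n+D)\log n)$ and assumes no sparsity, incoherence or low rank. A second estimator adapts to unknown and nonuniform regularity from $O((n+D)\log n)$ entries, and predicts from $O(\log n)$ coordinates of a new point. For manifolds of small reach $\tau$, the optimal number of entries is $n+D\tau^{-d}$ up to logarithmic factors.

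## 1. Introduction

Low-dimensional structure makes high-dimensional regression statistically tractable. If $n$ samples lie on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, a function of smoothness $s$ can be estimated with mean squared error (MSE) of order $n^{-2s/(2s+d)}$, the optimal rate in dimension $d$ (Stone, 1982). Rates governed by $d$ are known for local polynomials (Bickel and Li, 2007), nearest neighbors (Kpotufe, 2011) and neural networks (Nagler and Langer, 2026), and for data in a tube around a manifold (Wu and Maggioni, 2026).

Liao, Maggioni and Vigogna (2021), henceforth LMV, combine geometric multi-resolution analysis (Allard et al., 2012) with adaptive partitioning (Binev et al., 2005). They obtain this rate up to a logarithm, on classes of nonuniform regularity, in time $O(Dn\log n)$. All these methods take whole sample vectors as input, and so do random projections (Baraniuk and Wakin, 2009). The product $Dn$ therefore looks unavoidable. We ask whether it is.

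Learning from a few attributes per sample has mostly been studied for linear models (Cesa-Bianchi et al., 2011a). There the product persists: ridge regression with excess risk $\varepsilon\gtrsim D^{-1/2}$ needs order $D/\varepsilon^2$ entries (Hazan and Koren, 2012). Additive costs are known for linear classification with a margin (Clarkson et al., 2012) and for adaptive completion of low-rank matrices (Krishnamurthy and Singh, 2013). Samples from a manifold, however, may have full rank.

Closest to our geometric problem, Herold et al. (2025) answer approximate nearest neighbor queries among $N$ fully known points from about $N$ coordinates of the query, which is optimal for arbitrary point sets. Otto and Rowley (2019) select coordinates that embed a manifold, starting from fully observed data. To our knowledge, the number of entries needed for regression on a manifold has not been determined before.

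We show that it is $\Theta(n+D\log n)$. Three ideas are involved.

1. *Whole samples are needed only down to the scale of the reach.* Below that scale, one local principal subspace tells us which coordinates to sample at all finer scales.
2. *A constant number of coordinates locates a point at all scales at once, with constant probability.* The displacements from a point to the nearby centers of the tree approach a single tangent plane geometrically fast.
3. *Location errors can be cancelled without being detected.* Misplaced samples could leave a constant bias, and checking each sample to high confidence would cost a logarithm. We use signed weights that have constant expected cost and mean exactly zero on misplaced samples.

For adaptivity we exploit a feature of the model classes of LMV: they are defined uniformly over all admissible trees. This lets us transfer their approximation rates to the irregular cells produced by coordinate sampling.

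Section 2 constructs the tree and Section 3 presents the estimators. Section 4 accounts for their cost and states the lower bound. Proofs are in Section 5 and Appendix A.

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all fixed parameters, but never on $n$, $D$ or $\tau$. They are at least exponential in $d$ and are not optimized. Closed Euclidean balls are written $B_r(x)$, and $[u]_r$ is the point of $B_r(0)$ nearest to $u$. The tangent space at $x$ is $T_x$. A secant of a set is a difference of two of its points. For functions, $\|\cdot\|$ is the $L^2(\rho)$ norm. We put $r_j=2^{-j}$ and $\lambda=\log(e/\tau)$.

**Setup.** Let $\mathcal M\subset\mathbb R^D$ be a closed $d$-dimensional submanifold of diameter at most $1$, not necessarily connected. Let $\rho$ be a probability measure on it. We assume:

- **(M1)** $\mathcal M$ has reach at least $\tau\in(0,1]$. Equivalently (Federer, 1959, Theorem 4.18), $\operatorname{dist}(x'-x,T_x)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in\mathcal M$.
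- **(M2)** $C_1^{-1}r^d\le\rho(B_r(x))\le C_1r^d$ for $x\in\mathcal M$ and $0<r\le1$.

The $x_i$ are drawn independently from $\rho$, and $y_i=f(x_i)+\zeta_i$ with $|f|\le M$. The $\zeta_i$ are i.i.d., independent of the $x_i$, and satisfy $\mathbb Ee^{t\zeta_i}\le e^{\sigma^2t^2/2}$ for all $t$.

An algorithm knows $d,\tau,C_1,M,\sigma$. It adaptively reads entries of the $n\times(D+1)$ table with rows $(x_i,y_i)$. It then returns a function $\hat f$ that has no further access to the table. The MSE $\mathbb E\|\hat f-f\|^2$ includes the algorithm's randomness. Arithmetic operations, random draws and linear algebra in bounded dimension have unit cost.

## 2. Geometric multi-resolution analysis from few entries

**Sketches.** We use importance sampling as in Drineas et al. (2006) and Clarkson et al. (2012). Let $A\in\mathbb R^{d'\times D}$ have orthonormal rows, and let $A^1,\dots,A^D$ be its columns. Draw $a_1,\dots,a_q$ independently with $\mathbb P\{a_i=a\}=\|A^a\|^2/d'$. A *sketch of $A$ of size $q$* is the linear map
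$$Sv=\frac{d'}{q}\sum_{i=1}^q\frac{A^{a_i}}{\|A^{a_i}\|^2}\,v_{a_i}.$$
It reads $q$ entries of $v$. Direct computation gives, for every $v\in\mathbb R^D$,
$$\mathbb ESv=Av,\qquad \mathbb E\|Sv-Av\|^2\le d'\|v\|^2/q. \tag{1}$$

**Net trees.** Following Krauthgamer and Lee (2004) and Beygelzimer et al. (2006), a *net tree* of depth $J$ consists of sets $Z_0,\dots,Z_J$ of sample points, called centers, such that:

- $Z_0$ is a single point;
- $Z_j$ is $r_j/4$-separated, and every point of $\mathcal M$ is within $r_j$ of $Z_j$;
- each $z\in Z_j$, $j\ge1$, has a parent in $Z_{j-1}$ at distance at most $3r_j$.

The points of $Z_J$ are the leaves. A center of level $j$ is within $3r_j$ of all its descendants. By (M2), a ball of radius $50r_j$ contains at most $b\lesssim1$ points of $Z_j$.

Given distance estimates $\hat d(x,z)$, the *descent* of $x$ computes lists $\mathcal L_j\subset Z_j$. It starts from $\mathcal L_0=Z_0$. The list $\mathcal L_j$ consists of the children $z$ of $\mathcal L_{j-1}$ with $\hat d(x,z)\le4r_j$, keeping at most $b$ of them. We call $\hat d$ *accurate at $x$* if
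$$\big|\hat d(x,z)-\|x-z\|\big|\le r_j/8\quad\text{for all $j$ and all } z\in Z_j\cap B_{13r_j}(x).$$
In that case
$$Z_j\cap B_{3r_j}(x)\subset\mathcal L_j\subset B_{5r_j}(x)\quad\text{for all }j. \tag{2}$$
This follows by induction. A center within $3r_j$ of $x$ has its parent within $3r_{j-1}$, and all children of $\mathcal L_{j-1}$ lie within $13r_j$ of $x$.

**Local subspaces.** Fix a large constant integer $j'$ and a small constant $c_0\le1/20$. Let $j_0$ be the least integer with $r_{j_0}\le c_0\tau$, so that $j_0\asymp\lambda$. Centers of level at most $j_0+j'$ will be read in full.

For $z\in Z_j$ with $j\le j_0$, consider the $O(1)$ vectors $z'-z$ with $z'\in Z_{j+j'}\cap B_{50r_j}(z)$. If $j<j_0$, let $V_z$ be their span. If $j=j_0$, let $V_z$ be the $d$-dimensional subspace that fits them best in least squares. Let the rows of $A_z$ be an orthonormal basis of $V_z$. Finer centers inherit $V_z$ and $A_z$ from their ancestor of level $j_0$.

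**Lemma 1.** *For suitable $j'$ and $c_0$, every $z\in Z_j$ has the following properties.*

*(a) $\big|\|A_z(x-z)\|-\|x-z\|\big|\le r_j/16$ for $x\in\mathcal M\cap B_{13r_j}(z)$.*

*(b) If $j\ge j_0$, then $\operatorname{dist}(v,V_z)\le\|v\|/300$ for every secant or tangent vector $v$ of $\mathcal M\cap B_{13r_j}(z)$.*

**Probes.** A *probe* consists of independent sketches $S_z$ of $A_z$, one for each center of level at most $j_0$. Their size is $q=\lceil C\lambda\rceil$ for a large constant $C$. Finer centers inherit $S_z$ along with $A_z$. A probe gives the estimates $\hat d(x,z)=\|S_z(x-z)\|$.

**Proposition 2.** *For every fixed net tree of depth $J\ge j_0+j'$ and every $x\in\mathcal M$, a probe is accurate at $x$ with probability at least $7/8$.*

Neither this probability nor $q$ depends on the depth.

A *pool* consists of $L=\lceil128\log n\rceil$ independent probes. Call $x$ *exceptional* if more than a quarter of them are inaccurate at $x$. By Hoeffding's inequality,
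$$\mathbb P\{x\text{ is exceptional}\}\le n^{-4}. \tag{3}$$

The *median descent* uses the median of the $L$ distance estimates. Let $z(x)$ be the first leaf in its final list, or a fixed leaf if the list is empty. If $x$ is not exceptional, the median is accurate at $x$, and so $\|x-z(x)\|\le5r_J$.

**Proposition 3.** *Let $J\ge j_0+j'$ and $2^{Jd}\log n\le cn$ for a small constant $c$. With probability $1-O(1/n)$, a net tree of depth $J$ can be built from $O(2^{Jd}\log n)\le n/3$ samples. Of these, $O(\tau^{-d}\log n)$ are read in full. Each of the others is read only by one median descent.*

## 3. Multiscale polynomial regression

Both algorithms return $0$ if Proposition 3 does not apply, or if they are about to exceed their stated cost. The cost bounds therefore hold on every run.

### 3.1 Uniform partitions

We measure Hölder regularity in projection charts.

**Definition 4.** We write $f\in\mathcal C^s$ if the following holds for every $x\in\mathcal M$ and every $d$-dimensional subspace $V$ whose principal angles with $T_x$ are at most $\pi/4$. There is a polynomial $P$ on $V$ of degree less than $s$ with
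$$|f(x')-P(\operatorname{Proj}_V(x'-x))|\le M\|x'-x\|^s,\qquad x'\in\mathcal M\cap B_{\tau/4}(x).$$

By the inverse function theorem, this holds with some $M$ for any $s$-Hölder function on a manifold of the same smoothness.

A single probe proposes a few leaves for each sample, and is sometimes wrong. Further probes give independent votes on a proposal. The next lemma turns these votes into a weight. It combines repeated majority tests with the randomized truncation used, for example, by Rhee and Glynn (2015).

**Lemma 5.** *There is a function $\psi:[0,1]\to[0,1]$, zero on $[0,1/4]$ and bounded below by a positive constant on $[3/4,1]$, with the following property. Given $R\ge1$ and independent Bernoulli bits of unknown mean $p$, one can compute, from a random number $\beta$ of the bits, a variable $W$ such that*
$$\mathbb EW=\psi(p),\qquad R^2\,\mathbb EW^2+\mathbb E\beta^2\lesssim1+\psi(p)R^2.$$

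The mean does not depend on $R$. We can therefore let $R$ be the size of the quantity that $W$ multiplies, which may be very large for a misplaced sample.

Let $\phi(u)$ be the vector of all monomials of degree less than $s$ in $u\in\mathbb R^d$, including $1$. With $h=r_J$, put $\phi_z(x)=\phi(A_z(x-z)/h)$ for each leaf $z$. We obtain an unbiased estimate of $\phi_z(x)$ by computing each factor of each monomial with a fresh sketch of size one, as in Cesa-Bianchi et al. (2011b). This reads $O(1)$ entries of $x$ and $z$.

**Algorithm 1** (input: $s$).

1. Build a net tree of depth $J=\max\{j_0+j',\lceil(\log_2n)/(2s+d)\rceil\}$. Then draw a new pool.
2. For each of $\nu=\lfloor n/2\rfloor$ unused samples $(x,y)$, run the descent with a uniformly chosen probe of the pool. For each leaf $z$ in the final list:
   - Draw two independent unbiased estimates $\hat\phi,\hat\phi'$ of $\phi_z(x)$.
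   - Compute $W$ by Lemma 5 with $R=\|\hat\phi\|\|\hat\phi'\|$. Each bit records whether the descent with another uniformly chosen probe returns $z$.
   - Add $W\hat\phi\hat\phi'^{\,T}/(\nu h^d)$ to $\hat G_z$ and $Wy\hat\phi/(\nu h^d)$ to $\hat m_z$. Both start at zero.
3. For each leaf, set $\hat\theta_z=\hat G_z^{-1}\hat m_z$, or $0$ if $\hat G_z$ is singular. Draw a sketch $\bar S_z$ of $A_z$ of size $\lceil nh^d\rceil$ and store $\bar S_zz$.
4. Return $\hat f(x)=\big[\hat\theta_z^T\phi\big([\bar S_z(x-z)/h]_5\big)\big]_M$, where $z=z(x)$.

**Theorem 6.** *Let $s>0$, $\tau\ge n^{-1/(2s+d)}$ and $f\in\mathcal C^s$. Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim n^{-\frac{2s}{2s+d}}.$$
*It reads $O(\lambda^2n+\tau^{-d}D\log n)$ entries and runs in time $O(\lambda(n+\tau^{-d}D)\log n)$.*

For fixed reach, all but $O(\log n)$ samples are thus read in a bounded number of coordinates on average.

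### 3.2 Adaptive partitions

A *dyadic system* is a nested sequence of finite Borel partitions of $\mathcal M$, indexed by $j\in\mathbb Z$. Each cell of level $j$ has diameter at most $Cr_j$ and contains a ball of $\mathcal M$ of radius $r_j/C$. Here $C$ is a large absolute constant.

**Definition 7.** We write $f\in\mathcal N_s^\ell$ if there is a constant $B$ with the following property. For every dyadic system and every $N\ge\tau^{-d}$, there are a partition of $\mathcal M$ into at most $BN$ cells $Q$ of the system, and polynomials $g_Q$ on $\mathbb R^D$ of degree at most $\ell$, such that:

- $|g_Q|\le B$ within distance $\operatorname{diam}Q$ of $Q$;
- $\|f-\sum_Qg_Q\mathbf 1_Q\|\le BN^{-s/d}$.

**Lemma 8.** *A bounded function in the class $\mathcal B_s^\ell$ of LMV that satisfies their quasi-orthogonality condition belongs to $\mathcal N_s^\ell$. Here the constants in their assumptions (A1)–(A5) are taken generous enough, and their truncation level is a large enough multiple of $\|f\|_\infty$.*

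For higher-order fits we use a Taylor condition of integer order $k\ge2$.

- **(M3)** For each $z\in\mathcal M$ there is a polynomial map $\Gamma_z:T_z\to\mathbb R^D$ of degree less than $k$, with constant term zero and linear part $v\mapsto v$. It satisfies $\|\Gamma_z(v)\|\le C_2\tau$ for $\|v\|\le\tau$. The remainder $e_z(x)=x-z-\Gamma_z(\operatorname{Proj}_{T_z}(x-z))$ satisfies $\|e_z(x)\|\le C_2\tau^{1-k}\|x-z\|^k$ on $\mathcal M\cap B_\tau(z)$.

This holds for $C^k$ manifolds. For $k=2$ it follows from (M1).

The adaptive estimator uses the sketches themselves as coordinates. It chooses among them while pruning the tree, in the manner of Donoho (1997).

**Algorithm 2** (input: $\ell,k,C_2$).

1. From the first third of the samples, build the deepest tree allowed by Proposition 3, so that $r_J^d\asymp(\log n)/n$. Draw a new pool $S^1,\dots,S^L$. Let $C_z$ be the set of $x$ for which $z(x)$ equals or descends from $z$.
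2. For each center $z$ of level $j\ge j_0$ and each $t\le L$, put $u_{z,t}(x)=[S_z^t(x-z)]_{Kr_j}$, where $K$ is a large constant. Using the second third, fit a polynomial of degree at most $\ell(k-1)$ in $u_{z,t}$ on $C_z$ by least squares. Truncate it at $M$.
3. Consider all partitions $\Lambda$ into such cells, each cell carrying an index $t$. Return the piecewise fit that minimizes the mean squared residual on the last third plus $48\max(M^2,\sigma^2)\,\#\Lambda\,(\log n)/n$.

**Theorem 9.** *Assume (M3). For every $s>0$ with $h_n:=((\log n)/n)^{1/(2s+d)}\le\tau$ and every $f\in\mathcal N_s^\ell$, Algorithm 2 satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{h_n}{\tau}\Big)^{2k-2}.$$
*The last term is absent if $\ell=0$. The algorithm reads $O((\lambda^2n+\tau^{-d}D)\log n)$ entries and runs in time $O(\lambda(n\log n+\tau^{-d}D)\log n)$. Evaluating $\hat f(x)$ reads $O(\lambda^2\log n)$ coordinates of $x$.*

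For fixed reach, this is the MSE guarantee of LMV for their adaptive estimator. When $\ell\ge1$ we need $k\ge s+1$ to recover it, a smoothness condition on $\mathcal M$ that their theorem does not impose.

## 4. Computational considerations

*Coarse scales.* Each of the $O(\tau^{-d}\log n)$ fully read samples makes one descent with exact distances, at cost $O(\lambda D)$. The neighbors defining $V_z$ are found by a descent with a larger radius. Computing $A_z$, and an alias table for drawing its columns in constant time, costs $O(D)$. The total time is $O(\lambda\tau^{-d}D\log n)$.

*Descents.* We store $S_zz$ for every center and every probe of the pool. A descent with one probe examines $O(1)$ centers per level and uses $O(j_0)$ distinct sketches. It therefore reads $O(\lambda^2)$ entries of $x$ and takes time $O(\lambda^2+J)=O(\lambda\log n)$. A median descent costs $L$ times as much.

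*Uniform partitions.* Since $2^{Jd}\asymp n^{d/(2s+d)}$, building the tree and storing the sketches of its centers costs no more than $O(n)$ single descents. Step 3 reads $O(n)$ entries. We show in Section 5.4 that step 2 makes $O(n)$ descents with probability $1-O(1/n)$.

*Adaptive partitions.* Each sample makes one median descent and contributes to $O(JL)$ fits of bounded dimension. The minimization is one pass from the leaves upward.

These costs are optimal or nearly so.

**Theorem 10.** *Let $D\ge2d+2$ and $\tau\le1/(8\sqrt d)$, and let $C_1$ be large enough in terms of $d$. Let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Suppose an algorithm reads at most $T$ entries and has MSE at most $C_0n^{-2s/(2s+d)}$ whenever (M1) and (M2) hold and $f\in\mathcal C^s$. Then, for all sufficiently large $n$,*
$$T\gtrsim n+D\log n+D\tau^{-d}.$$

For fixed $\tau$, Theorems 6 and 10 give the exact order $n+D\log n$. Down to $\tau=n^{-1/(2s+d)}$ they agree up to logarithmic factors. The manifolds used for the last two terms are disconnected.

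## 5. Proofs

We may assume that $n$ exceeds any fixed constant, since $|\hat f-f|\le2M$. For the same reason, events of probability $O(1/n)$ can be discarded in the upper bounds.

### 5.1 Local geometry

**Lemma 11.** *Let $z\in\mathcal M$ and $r\le1$. Let $V$ be a subspace with $\operatorname{dist}(x-z,V)\le\varepsilon r$ for all $x\in\mathcal M\cap B_{2r}(z)$. Then $\operatorname{dist}(v,V)\lesssim(\varepsilon+r/\tau)\|v\|$ for every secant or tangent vector $v$ of $\mathcal M\cap B_r(z)$.*

*Proof.* Take $x\in\mathcal M\cap B_r(z)$ and a unit vector $w\perp V$. Put $u=\operatorname{Proj}_{T_x}w$ and suppose $u\ne0$. For $x'\in\mathcal M\cap B_r(x)$ we have $|\langle w,x'-x\rangle|\le2\varepsilon r$. By (M1),
$$|\langle u,x'-x\rangle|\le2\varepsilon r+r^2/(2\tau).$$
Hence $\mathcal M\cap B_r(x)$ lies within $\delta r$ of the $(d-1)$-plane $x+(T_x\cap u^\perp)$, where $\delta=(2\varepsilon+r/\tau)/\|u\|$.

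If $\delta\le1$, this set is covered by $O(\delta^{1-d})$ balls of radius $O(\delta r)$, and (M2) gives $r^d\lesssim\delta r^d$. So $\delta\gtrsim1$ in every case, that is, $\|u\|\lesssim\varepsilon+r/\tau$. This proves the claim for tangent vectors. By (M1), a secant $v$ is within $\|v\|r/\tau$ of its projection on the tangent space at an endpoint. ∎

*Proof of Lemma 1.* For $j<j_0$, the point $x$ is within $2^{-j'}r_j$ of one of the centers defining $V_z$. This gives (a) if $j'\ge4$.

For $j=j_0$, the subspace $V_z$ is fitted to $O(2^{j'd})$ vectors. Comparison with $T_z$ shows that each is within $O(2^{j'd/2}r_{j_0}^2/\tau)$ of $V_z$. Lemma 11 thus applies with $r=20r_{j_0}$ and $\varepsilon\lesssim2^{-j'}+2^{j'd/2}c_0$. Choosing first $j'$ and then $c_0$ gives the bound in (b) on $B_{20r_{j_0}}(z)$. This ball contains $B_{13r_j}(z')$ for every descendant $z'$ of level $j$, which proves (b). Finally, (b) implies (a) for $j\ge j_0$, since $13/300<1/16$. ∎

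**Lemma 12.** *Let $X\subset\mathcal M$ have $\rho(X)\gtrsim r^d$. Let $\pi:X\to B_{Cr}(0)\subset\mathbb R^d$ be an affine map with $\|\pi x-\pi x'\|\gtrsim\|x-x'\|$ on $X$. Then every polynomial $P$ of bounded degree satisfies*
$$\sup_{B_{Cr}(0)}P^2\lesssim r^{-d}\int_XP(\pi x)^2\,d\rho.$$

*Proof.* By (M2), the image of $\rho|_X$ gives mass $O(t^d)$ to every ball of radius $t$, so it has bounded density. By the Remez inequality (Brudnyi and Ganzburg, 1973), the fraction of $B_{Cr}(0)$ on which $|P|<\varepsilon\sup|P|$ tends to zero with $\varepsilon$, uniformly in $P$. For a small constant $\varepsilon$, that set carries at most half the mass of $X$. ∎

### 5.2 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* By Lemma 1(a), it suffices that $\|(S_z-A_z)(x-z)\|\le r_j/16$ for all $j$ and all $z\in Z_j\cap B_{13r_j}(x)$. The levels $j<j_0$ contain at most $bj_0$ such centers. By (1), each fails with probability $O(1/q)$.

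At the levels $j\ge j_0$, the relevant ancestors of level $j_0$ all lie in $B_{16r_{j_0}}(x)$. So at most $b$ distinct sketches occur. Split $x-z$ into its components in $T_x$ and $T_x^\perp$.

Apply (1) to an orthonormal basis of $T_x$. Except with probability $O(1/q)$, all the maps $S_z-A_z$ have norm at most $1/416$ on $T_x$. On this one event, every tangential component at every level contributes at most $r_j/32$.

By (M1), the normal component has length $O(r_j^2/\tau)$. It contributes more than $r_j/32$ with probability $O(r_j^2/(\tau^2q))$. The total failure probability is therefore
$$\lesssim\frac1q\Big(j_0+1+\sum_{j\ge j_0}\frac{r_j^2}{\tau^2}\Big)\lesssim\frac\lambda q,$$
which is at most $1/8$ by the choice of $q$. ∎

*Proof of Proposition 3.* Take any sample as the root. For each level $j\ge1$, use $\lceil C2^{jd}\log n\rceil$ new samples as candidates. By (M2) and a union bound, with probability $1-O(1/n)$ the candidates of every level $j$ are $r_j/8$-dense in $\mathcal M$.

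Process the candidates in order, running the descent in the tree built so far. Insert $x$ into $Z_j$ unless $\mathcal L_j$ contains a center with $\hat d(x,z)\le r_j/2$. Its parent is the member of $\mathcal L_{j-1}$ with the least $\hat d$.

Suppose the estimates are accurate. Then (2) holds, since its proof does not use density. The inserted points are $3r_j/8$-separated, and every candidate is within $5r_j/8$ of one of them. Each parent is within $5r_{j-1}/4\le3r_j$. So we obtain a net tree.

For $j\le j_0+j'$, use exact distances. These levels determine all the $A_z$. Then draw a pool and use median descents.

There are at most $n^3$ triples consisting of a center $z$ of level at most $j_0$ and two samples $x,x'$. By (1) and Hoeffding's inequality, with probability at least $1-1/n$ every triple satisfies
$$\|(S_z-A_z)(x-x')\|\le\|x-x'\|/208$$
for at least three quarters of the probes. On this event, Lemma 1(a) shows that all the median estimates are accurate. ∎

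### 5.3 Proof of Lemma 5

A majority of depth $0$ is one bit. A majority of depth $l+1$ is the majority of three independent majorities of depth $l$. The probability $\mu_l$ that a majority of depth $l$ is zero satisfies
$$\mu_0=1-p,\qquad \mu_{l+1}=3\mu_l^2-2\mu_l^3.$$

Stage $l=0,1,\dots$ evaluates $20$ fresh majorities of depth $l$, and fails if any is zero. Let $\Theta$ be the first failing stage, and define
$$\psi(p)=\mathbb P\{\Theta=\infty\}=\prod_{l\ge0}(1-\mu_l)^{20}.$$
If $p\ge3/4$, then $\mu_l\le\frac14(\frac34)^l$, so $\psi(p)\gtrsim1$. If $p\le1/4$, then by symmetry $1-\mu_l\le1/4$ for every $l$, so $\psi(p)=0$.

Put $\alpha_l=\mu_l\prod_{i<l}(1-\mu_i)^{20}$. For every $p$,
$$\alpha_{l+1}\le3\mu_l(1-\mu_l)^{20}\alpha_l\le\frac{3}{20e}\,\alpha_l\le\frac{\alpha_l}{16}.$$
Hence $\mathbb P\{\Theta=l\}\le20\alpha_l\le20\cdot16^{-l}$, uniformly in $p$.

Draw an independent integer $\Theta'$ with $\mathbb P\{\Theta'\ge l\}=q_l:=\min(1,R^210^{-l})$. Run the stages up to $\min(\Theta,\Theta')$. Set $W=1-1/q_\Theta$ if $\Theta\le\Theta'$, and $W=1$ otherwise.

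If $\Theta=\infty$, then $W=1$. Given $\Theta=l<\infty$, the variable $W$ has mean zero and second moment $1/q_l-1\le10^l/R^2$. Thus $\mathbb EW=\psi(p)$ and $\mathbb EW^2\le\psi(p)+O(R^{-2})$. Finally, $\beta\lesssim3^{\min(\Theta,\Theta')}$, so
$$\mathbb E\beta^2\lesssim\sum_{l\ge0}9^lq_l\big(\psi(p)+16^{-l}\big)\lesssim\psi(p)R^2+1.\qquad∎$$

### 5.4 Proof of Theorem 6

The assumption on $\tau$ gives $h\asymp n^{-1/(2s+d)}$. For the analysis, replace every descent of an exceptional sample by the descent with exact distances. By (3), this changes the run with probability at most $n^{-3}$.

Condition on the net tree and the pool. The contributions of the samples in step 2 are then i.i.d. Let $p_z(x)$ be the fraction of probes whose descent returns the leaf $z$. By (2),
$$p_z\ge\tfrac34\ \text{ on }B_{3h}(z),\qquad p_z\le\tfrac14\ \text{ off }B_{5h}(z),\qquad\sum_zp_z\le b.$$
Therefore $w_z:=p_z\psi(p_z)$ is bounded below on $B_{3h}(z)$ and vanishes off $B_{5h}(z)$.

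*Means.* The conditional mean of $W$ does not depend on $\hat\phi$ or $\hat\phi'$. Hence
$$G_z:=\mathbb E\hat G_z=h^{-d}\!\int w_z\phi_z\phi_z^T\,d\rho,\qquad m_z:=\mathbb E\hat m_z=h^{-d}\!\int w_zf\phi_z\,d\rho.$$
Lemmas 1(b) and 12 give $G_z\succeq cI$ for a constant $c>0$.

By Definition 4 with $V=V_z$, there is $\theta_z$ with $|f-\theta_z^T\phi_z|\lesssim h^s$ on $\mathcal M\cap B_{5h}(z)$. Thus $\|m_z-G_z\theta_z\|\lesssim h^s$. Since $\|m_z\|\lesssim1$, we also have $\|\theta_z\|\lesssim1$.

*Variances and cost.* If $\|x-z\|\le5h$, then (1) and the independence of the factors give $\mathbb E[R^2\mid x]\lesssim1$. Otherwise $\psi(p_z(x))=0$. In both cases Lemma 5 yields
$$\mathbb E\big[W^2R^2+\beta^2\mid x,\ z\text{ is proposed}\big]\lesssim1. \tag{4}$$

The number of descents per sample therefore has bounded second moment. By Chebyshev's inequality, their total is $O(n)$ with probability $1-O(1/n)$. We may thus ignore the cap on the cost.

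Put $\varepsilon_z=\|\hat G_z-G_z\|+\|\hat m_z-m_z\|$. We have $\|\hat\phi\|\le R$, and given $x$ the label is independent of $W,\hat\phi,\hat\phi'$. So (4) gives $\mathbb E\varepsilon_z^2\lesssim\nu^{-1}h^{-2d}\int p_z\,d\rho$. Summing over the leaves,
$$\sum_zh^d\,\mathbb E\varepsilon_z^2\lesssim\frac1{nh^d}. \tag{5}$$
This holds however the misplaced samples are distributed among the leaves.

*Prediction.* Let $x$ be nonexceptional and $z=z(x)$. Put $\eta(x)=\|(\bar S_z-A_z)(x-z)\|/h$, so that $\mathbb E\eta(x)^2\lesssim1/(nh^d)$ by (1).

If $\varepsilon_z\le c/2$, then $\|\hat G_z^{-1}\|\le2/c$ and $\|\hat\theta_z-\theta_z\|\lesssim\varepsilon_z+h^s$. The map $[\cdot]_5$ is $1$-Lipschitz and fixes $A_z(x-z)/h$, and $\phi$ is Lipschitz on $B_5(0)$. Therefore
$$|\hat f(x)-f(x)|\lesssim h^s+\varepsilon_z+\eta(x).$$
If $\varepsilon_z>c/2$, the same bound follows from truncation.

Square and integrate, using (3), (5) and $\rho(B_{5h}(z))\lesssim h^d$. This gives $\mathbb E\|\hat f-f\|^2\lesssim h^{2s}+1/(nh^d)$, as required. ∎

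### 5.5 Proof of Theorem 9

*Oracle inequality.* Condition on the tree and the pool. For a partition $\Lambda$ with indices, let $\mathcal F_\Lambda$ be the corresponding linear space of piecewise polynomials. Its dimension is $O(\#\Lambda)$. Let $\hat f_\Lambda$ be the truncated least squares fit. Theorem 11.3 of Györfi et al. (2002) holds for any finite-dimensional linear space and any design distribution, and gives
$$\mathbb E\|\hat f_\Lambda-f\|^2\le8\inf_{g\in\mathcal F_\Lambda}\|g-f\|^2+C\max(M^2,\sigma^2)\frac{\dim\mathcal F_\Lambda\,\log n}{n}.$$

For the selection step we argue as in Barron (1991). Let $\gamma=1/(4\max(M^2,\sigma^2))$. For $|g|\le M$, the variable $X_g=(y-g(x))^2-(y-f(x))^2$ satisfies
$$\mathbb Ee^{-\gamma X_g}\le\int e^{-\gamma(g-f)^2/2}\,d\rho\le e^{-\gamma\|g-f\|^2/4}.$$
Let $\bar X_\Lambda$ be the average of $X_{\hat f_\Lambda}$ over the last $\nu\ge n/4$ samples, and let $\operatorname{pen}(\Lambda)$ be the penalty. At most $n^{2m}$ indexed partitions have $m$ cells, and $\gamma\nu\operatorname{pen}(\Lambda)\ge3\,\#\Lambda\log n$. Hence
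$$\mathbb E\sum_\Lambda\exp\Big(\gamma\nu\big(\tfrac14\|\hat f_\Lambda-f\|^2-\bar X_\Lambda-\operatorname{pen}(\Lambda)\big)\Big)\le1.$$
Keep only the selected partition, apply Jensen's inequality, and use that it minimizes $\bar X_\Lambda+\operatorname{pen}(\Lambda)$. We obtain
$$\mathbb E\|\hat f-f\|^2\lesssim\min_\Lambda\Big\{\inf_{g\in\mathcal F_\Lambda}\|g-f\|^2+\frac{\#\Lambda\log n}{n}\Big\}. \tag{6}$$

*Every center has a sketch that serves as a chart.* Let $z\in Z_j$ with $j\ge j_0$, and put $\delta_j=\tau^{1-k}r_j^k$. With probability at least $1/2$, the sketch $S=S_z^t$ has the following three properties:

- $\|Sv\|\ge\|v\|/2$ on $T_z$;
- $\|S\Gamma_z(v)\|\lesssim\tau$ for $\|v\|\le\tau$;
- $\int_{B_{8r_j}(z)}\|Se_z\|^2\,d\rho\lesssim\delta_j^2r_j^d$.

These follow from Lemma 1(b) and Markov's inequality, applying (1) to a basis of $T_z$, to the $O(1)$ coefficients of $\Gamma_z$, and to $e_z(x)$. Except with probability $n2^{-L}$, every center therefore has such an index $t(z)$.

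Fix this index and put $F=S\circ\Gamma_z:T_z\to\mathbb R^d$. Let $\Psi$ be the Taylor polynomial of degree $k-1$ of $\Gamma_z\circ F^{-1}$ at $0$. After rescaling lengths by $\tau$, the coefficients of $F$ and $\Gamma_z$ and the inverse of $F'(0)$ are bounded. Hence so are the coefficients of $\Psi$.

It follows that $\Psi$ is $O(1)$-Lipschitz on balls of radius $O(\tau)$ about $0$. The polynomial $\Psi\circ F-\Gamma_z$ has no terms of degree less than $k$. So for $\|v\|\le8r_j$,
$$\|\Psi(F(v))-\Gamma_z(v)\|\lesssim\delta_j,\qquad\|F(v)\|\le Kr_j.$$
The second inequality fixes the constant $K$ in Algorithm 2.

For $x\in\mathcal M\cap B_{8r_j}(z)$ and $v=\operatorname{Proj}_{T_z}(x-z)$, we have $S(x-z)=F(v)+Se_z(x)$. Thus $\|u_{z,t(z)}(x)-F(v)\|\le\|Se_z(x)\|$. Consequently the map $\Phi_z(x):=z+\Psi(u_{z,t(z)}(x))$ satisfies
$$\int_{B_{8r_j}(z)}\|\Phi_z(x)-x\|^2\,d\rho\lesssim\delta_j^2r_j^d,\qquad\sup_x\|\Phi_z(x)-z\|\lesssim r_j. \tag{7}$$

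*Transfer between trees.* By Hytönen and Kairema (2012, Theorem 4.1), there are $O(1)$ dyadic systems such that every ball $\mathcal M\cap B_r(x)$ lies in a cell of diameter $O(r)$ of one of them. (Take their scale ratio to be $2^{-7}$ and repeat each generation seven times.)

Put $N=h_n^{-d}$. For the $a$-th system, let $\Lambda^a$ and $g^a=\sum_Qg_Q\mathbf 1_Q$ be given by Definition 7.

For $z\in Z_j$, choose a system $a(z)$ and a cell $Q_z\supset\mathcal M\cap B_{8r_j}(z)$ in it of diameter $O(r_j)$. By (M2), $\operatorname{diam}Q_z\asymp r_j$. Since centers are separated, any given set equals $Q_z$ for only $O(1)$ centers.

Call $z$ *resolved* if $Q_z$ lies in one cell of $\Lambda^{a(z)}$. Otherwise $Q_z$ is a union of at least two such cells. A system of nested partitions contains fewer than $\#\Lambda^a$ distinct unions of this kind. So only $O(N)$ centers are unresolved.

Start from all centers of level $\max\{j_0,\lceil\log_2(1/h_n)\rceil\}$. Repeatedly replace unresolved centers of level less than $J$ by their children. The resulting partition $\Lambda$ has $O(N)$ cells, all with $r_j\le h_n$. Give each cell the index $t(z)$.

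*Approximation.* If $z$ is resolved, with $Q_z\subset Q\in\Lambda^{a(z)}$, set $g=g_Q\circ\Phi_z$ on $C_z$. Otherwise set $g=0$ there. Then $g\in\mathcal F_\Lambda$.

The polynomial $g_Q$ is bounded by $B$ on a ball about $z$ of radius $\gtrsim r_j$. Restricting it to lines shows that it is $O(1)$ in size and $O(1/r_j)$-Lipschitz on any concentric ball of radius $O(r_j)$, with constants independent of $D$.

By (7), $g$ is bounded everywhere, so (3) allows us to discard exceptional points. All other points of $C_z$ lie in $B_{8r_j}(z)$. The remaining squared error is at most a constant times the sum of three terms:

- The errors of the $g^a$ contribute $\sum_a\|f-g^a\|^2\lesssim N^{-2s/d}$.
- Replacing $g_Q$ by $g_Q\circ\Phi_z$ costs $O(r_j^{d-2}\delta_j^2)$ per cell, hence $O((h_n/\tau)^{2k-2})$ in total. It costs nothing if $\ell=0$.
- The unresolved cells have level $J$ and contribute $O(Nr_J^d)=O(N(\log n)/n)$.

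Since $N^{-2s/d}=N(\log n)/n=h_n^{2s}$, the theorem follows from (6). ∎

### 5.6 Proof of Theorem 10

*The term $n$.* The algorithm touches at most $T$ rows. The rows are i.i.d., so it can be simulated from $T$ complete samples. On a fixed sphere, Stone's lower bound gives MSE $\gtrsim T^{-2s/(2s+d)}$. Hence $T\gtrsim n$.

*A family of manifolds.* Call the first $d+1$ coordinates visible, and the other $D'=D-d-1\ge D/2$ hidden. Put $\tau_0=1/(8\sqrt d)$.

In the visible space, place $m=\lfloor\tau_0/\tau\rfloor^d$ spheres of radius $\tau$ on a $d$-dimensional cubic grid of spacing $4\tau$. For sphere $i$, choose a hidden coordinate $a_i$ and a sign $\omega_i$, uniformly and independently. Add a copy of the sphere translated by $2\tau$ along coordinate $a_i$. Let $f=-\omega_i\alpha$ on the original and $f=\omega_i\alpha$ on the copy, where $0<\alpha\le M$. Let $\rho$ be uniform.

The diameter is at most $1$. Distinct spheres are at least $2\tau$ apart, so (M1) holds and $f\in\mathcal C^s$. Condition (M2) holds with a constant depending only on $d$. By symmetry, the joint law of the visible coordinates and the labels does not depend on the $a_i$ or the $\omega_i$.

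*The term $D\tau^{-d}$.* Take $\alpha=M$ and suppose $T\le mD'/16$. Consider the run in which hidden entries of rows on pair $i$ are reported as zero, and all other entries truthfully. This modified run is independent of $(a_i,\omega_i)$. Let $E_i$ be the event that it never queries coordinate $a_i$ in a row on pair $i$.

On $E_i$ the true run coincides with the modified one. Averaging over $\omega_i$, the expected squared error on pair $i$ is at least $\mathbb P(E_i)\alpha^2/m$.

Suppose $E_i$ fails. One possibility is that $a_i$ occurs among the first $\lfloor D'/4\rfloor$ queries of the modified run to pair $i$. This has probability at most $1/4$. Otherwise the true run makes more than $D'/4$ queries to that pair, because the two runs agree until $a_i$ is queried. That can happen for at most $m/4$ pairs.

Thus $\sum_i\mathbb P(E_i)\ge m/2$, and the MSE is at least $M^2/2$. For large $n$ this is a contradiction, so $T\gtrsim D\tau^{-d}$.

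*The term $D\log n$.* Use the construction with $\tau_0$ in place of $\tau$. There is then one pair, with parameters $(a,\omega)$. Take $\alpha^2=n^{-s/(2s+d)}$.

Let $\xi$ consist of all visible coordinates, all labels and the algorithm's randomness. It is independent of $(a,\omega)$. For large $n$, the event $\Omega=\{\max_i|y_i|\le\sigma^2/(2\alpha)\}$ has probability at least $1/2$.

Given $(\xi,a,\omega)$, the rows lie on the copy independently, with log-odds $2\omega\alpha y_i/\sigma^2$. On $\Omega$, each row therefore lies on the original sphere with probability at least $1/4$.

Run the algorithm with all hidden entries reported as zero. Let $g$ be its output, and let $t_a$ be the number of its queries to coordinate $a$. The output and the vector $(t_a)_a$ depend only on $\xi$, and $\sum_at_a\le T$. On $\Omega$, the true run coincides with this one with conditional probability at least $4^{-t_a}$, for either sign.

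The average of $\|g-f\|^2$ over the two signs is at least $\alpha^2$. By Jensen's inequality in $a$, the average MSE is at least
$$\tfrac12\,\alpha^2\,4^{-T/D'}.$$
By hypothesis it is at most $C_0\alpha^4$. Hence $T\gtrsim D\log n$. ∎

## References

- W. K. Allard, G. Chen and M. Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. *Appl. Comput. Harmon. Anal.*, 2012.
- R. Baraniuk and M. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 2009.
- A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
- A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- P. Bickel and B. Li. Local polynomial regression on unknown manifolds. arXiv:0708.0983, 2007.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov. Universal algorithms for learning theory, part I. *JMLR*, 2005.
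- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011a.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Trans. Inform. Theory*, 2011b.
- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.
- D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.
- P. Drineas, R. Kannan and M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 2006.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.
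- M. Herold, D. Nanongkai, J. Spoerhase, N. Varma and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.
- T. Hytönen and A. Kairema. Systems of dyadic cubes in a doubling metric space. *Colloq. Math.*, 2012.
- S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011.
- R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.
- A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*, 2013.
- W. Liao, M. Maggioni and S. Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119, 2021.
- T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
- S. Otto and C. Rowley. A discrete empirical interpolation method for interpretable immersion and embedding of nonlinear manifolds. Preprint, 2019.
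- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.

## Appendix A. Additional proofs

*Proof of Lemma 8.* We first recall what is needed from LMV. Their assumptions (A1)–(A5) ask, from some level on, for nested partitions with boundedly many children per cell, and with $O(2^{jd})$ cells of radius $O(r_j)$ at level $j$. The $d$-th covariance eigenvalue of each cell must be $\gtrsim r_j^2$, and the next one must be smaller by a fixed factor.

On each cell they take the truncated $L^2(\rho)$ polynomial fit of degree at most $\ell$ in the top $d$ principal coordinates. Let $\mathcal T(t)$ be the smallest subtree containing the cells on which one refinement changes the fit by at least $t$ in norm.

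Membership in $\mathcal B_s^\ell$ means that $\#\mathcal T(t)\lesssim t^{-p}$, with $p=2d/(2s+d)$, uniformly over all such trees. For bounded $f\in\mathcal B_s^\ell$ satisfying quasi-orthogonality, the approximation lemma in their Section 3.2 shows that the fit on the outer leaves of $\mathcal T(t)$ has squared error $O(t^{2-p})$.

Take a dyadic system, starting at a level where $r_j$ is a small constant times $\tau$. Assumptions (A1)–(A4) follow from (M2).

Let $Q$ be a cell of level $j$ and $z\in Q$. By Lemma 11 with $V=T_z$, the secants of $Q$ make angle $O(r_j/\tau)$ with $T_z$. Lemma 12, applied to affine functions, shows that the variance on $Q$ is $\gtrsim r_j^2$ in every direction of $T_z$. By (M1), the variance in any unit direction $w$ is
$$\lesssim r_j^2\big(\|\operatorname{Proj}_{T_z}w\|+r_j/\tau\big)^2.$$
The min-max principle now gives (A5).

The same bounds show that $\|\operatorname{Proj}_{T_z}w\|\gtrsim1$ for every unit $w$ in the principal subspace. Both subspaces have dimension $d$. So the principal coordinates are bounded below on $T_z$, and hence on the secants of $Q$.

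The untruncated fit $g_Q$ satisfies $\int_Qg_Q^2\,d\rho\le\|f\|_\infty^2\rho(Q)$. Lemma 12 gives $|g_Q|\lesssim\|f\|_\infty$ within distance $\operatorname{diam}Q$ of $Q$. In particular, the truncation is inactive.

Finally, take $t=N^{-1/p}$. The resulting partition has $O(\tau^{-d}+N)=O(N)$ cells and squared error $O(N^{-2s/d})$, as Definition 7 requires. ∎
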